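# The Volume of Tube Formula for Arbitrary Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous confidence bands are often calibrated with the volume of tube formula, which presupposes Gaussian errors. We study the case of errors that are only known to be symmetric. The main result concerns an arbitrary family of normalized sums of random signs. The probability that their maximum reaches $c$, divided by the standard normal tail at $c$, is at most $1+o(1)$ times the corresponding Gaussian ratio at level $2c$. The remainder vanishes as $c\to\infty$, uniformly in the sample size and in the family. For curves, Naiman's inequality holds up to such a factor once the length is multiplied by $\sqrt{\pi/2}$, and no smaller multiplier works for all curves. For manifolds of fixed dimension and curvature $o(c)$, the leading term of the Gaussian formula needs no multiplier. As an application we obtain explicit bands for penalized splines with finite-sample coverage under heteroscedastic, heavy-tailed or clustered symmetric errors. They require a bound on the bias, a smoothing parameter that is fixed or taken from a finite grid, and a checkable leverage condition.

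*Key words and phrases.* Confidence band; Gaussian comparison; Penalized splines; Rademacher process; Self-normalization; Wills functional.

## 1 Introduction

Penalized splines (Eilers and Marx, 1996; Ruppert et al., 2003) are linear smoothers, so that a simultaneous band for them rests on the tail of a maximum of weighted sums of the errors. For Gaussian errors this tail is a geometric quantity. Let $v$ be a curve of length $\kappa$ on the unit sphere of $\mathbb R^n$ and let $g$ be a standard normal vector. Then

$$
P\Big(\sup_x\langle v(x),g\rangle\ge c\Big)\le\bar\Phi(c)+\frac{\kappa}{\sqrt{2\pi}}\,\phi(c),\qquad c>0, \tag{1}
$$

where $\phi$ is the standard normal density and $\bar\Phi=1-\Phi$. This goes back to Hotelling (1939) and Naiman (1986). The version for manifolds is based on Weyl (1939), see Sun (1993) and Adler and Taylor (2007). Sun and Loader (1994) used the formula for smoothers, and Krivobokova et al. (2010) for penalized splines and their mixed model representation.

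Much less is known without normality. Loader and Sun (1997) treated spherically symmetric errors, and Faraway and Sun (1995) gave adjustments for unequal variances. Krivobokova et al. (2010) expected the formula to remain valid whenever a central limit theorem applies, and proposed heteroscedastic and correlated data for further research. Gaussian and bootstrap approximations of maxima (Chernozhukov et al., 2014, 2026) need moment conditions and weights that are spread over many observations. Finite-sample bands have been derived from sign arguments for particular function classes (Dümbgen and Johns, 2004; Csáji and Horváth, 2022), without a link to the tube formula.

Another line of work asks how much of normal theory follows from symmetry alone. Efron (1969) observed that conditioning on the absolute errors reduces this question to sums of random signs. For a single normalized sum, Pinelis (2012) proved Efron's conjecture that the tail is at most $\{1+O(1/c)\}\bar\Phi(c)$, and Bentkus and Dzindzalieta (2015) found the best constant multiple of $\bar\Phi(c)$. For the maximum over a great subsphere, which corresponds to Hotelling's $T^2$, Pinelis (1994) obtained the Gaussian tail up to the factor $2e^3/9$. For general index sets the classical comparison (Ledoux and Talagrand, 1991, Chapter 4) inflates the Gaussian process by $\sqrt{\pi/2}$. This turns $e^{-c^2/2}$ into $e^{-c^2/\pi}$ and is too crude for calibrating a band.

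In this work we prove a comparison for all index sets that loses neither the exponent nor the prefactor of $\bar\Phi(c)$. The only price is that the multiplicity of the Gaussian problem is evaluated at level $2c$ instead of $c$. Any Gaussian tail bound can therefore be transferred to symmetric errors, whether it comes from tubes, Euler characteristics or Bonferroni's inequality. For curves, and for manifolds of small curvature, we obtain asymptotically sharp constants. To our knowledge, no such bounds were available beyond the special index sets just mentioned.

Section 2 reduces the construction of bands to a problem about random signs. The general comparison is stated in Section 3 and the tube formulas in Section 4. Bands follow in Section 5, examples in Section 6 and a discussion in Section 7. All proofs are in the appendix.

## 2 Penalized splines and random signs

### 2.1 Penalized spline estimator

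We observe $Y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, at fixed points $x_i\in[0,1]$. Let the row vector $\boldsymbol P(x)$ be a basis of the splines of degree $p$ with $K$ simple interior knots, and let $\boldsymbol P$ have rows $\boldsymbol P(x_i)$. Let $\boldsymbol D$ be the matrix of the integrated squared $q$th derivative, $1\le q\le p$. The estimator is

$$
\hat f(x)=l(x)^tY,\qquad l(x)=\boldsymbol P(\boldsymbol P^t\boldsymbol P+\lambda\boldsymbol D)^{-1}\boldsymbol P(x)^t .
$$

We suppose that a function $b$ is known with $|\sum_il_i(x)f(x_i)-f(x)|\le b(x)$ for all $x$. If $f$ is a spline and $\lambda=0$, then $b=0$ will do. If $\int_0^1\{f^{(q)}\}^2\le L^2$, then Taylor's formula and the Cauchy–Schwarz inequality allow

$$
b(x)=\frac{L}{(q-1)!}\Big[\int_0^1\Big\{\sum_il_i(x)(x_i-s)_+^{q-1}-(x-s)_+^{q-1}\Big\}^2ds\Big]^{1/2},
$$

because $l$ reproduces polynomials of degree less than $q$. This covers both the shrinkage and the approximation bias.

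### 2.2 Reduction to a Rademacher process

Let the observations be divided into known blocks $I_1,\dots,I_J$. We assume that the law of $\varepsilon$ does not change when the sign of any one block is reversed. With blocks of size one this includes all independent symmetric errors, with arbitrary scales and without moments. Larger blocks allow any dependence within independent symmetric clusters. For $a,\xi\in\mathbb R^n$ put

$$
\|a\|_\xi^2=\sum_{j}\Big(\sum_{i\in I_j}a_i\xi_i\Big)^2,\qquad \|a\|_*^2=\sum_j\Big(\sum_{i\in I_j}|a_i|\Big)^2 .
$$

For blocks of size one, $\|l(x)\|_\varepsilon$ is the sandwich standard error computed from the true errors, and $\|l(x)\|_*$ is the Euclidean norm $|l(x)|$.

Let $w(x)\in\mathbb R^J$ have coordinates $\sum_{i\in I_j}l_i(x)\varepsilon_i$, and let $\eta$ be a vector of independent fair signs, independent of $\varepsilon$. The process $l(x)^t\varepsilon/\|l(x)\|_\varepsilon$ has the same law as $\langle v(x),\eta\rangle$ with $v=w/|w|$. Conditionally on $\varepsilon$, we thus face the setting of (1) with $\eta$ in place of $g$. The curve $v$ is not observed and may be concentrated on a few coordinates. We therefore need bounds that assume nothing about its coordinates.

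## 3 Comparison with the Gaussian process

In this section and the next, $\eta$ and $g$ have an arbitrary dimension $n$, and $T$ is any nonempty subset of the unit sphere $S^{n-1}$. Put

$$
S_T=\sup_{v\in T}\langle v,\eta\rangle,\qquad N_T(s)=\frac{P(\sup_{v\in T}\langle v,g\rangle>s)}{\bar\Phi(s)},\qquad \delta_c=\frac{\sqrt{\log c}}{c}.
$$

The ratio $N_T(s)$ is the effective number of tests in the Gaussian problem at level $s$. The letter $C$ denotes universal constants. Two-sided statements follow on replacing $T$ by $T\cup(-T)$.

**Theorem 1** *For every $n$, every $T\subset S^{n-1}$ and every $c\ge2$,*

$$
P(S_T\ge c)\le(1+C\delta_c)\,\bar\Phi(c)\,N_T(2c). \tag{2}
$$

For a single point $N_T=1$, and (2) is Efron's conjecture, with a remainder slightly larger than that of Pinelis (2012). For a finite set $N_T\le|T|$, so that (2) is asymptotically never worse than the Gaussian Bonferroni bound. If a Gaussian argument gives $N_T(s)\le\sum_ja_js^j$, then the bound for signs has $2^ja_j$ in place of $a_j$. Neither smoothness nor finite dimension of $T$ is required.

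The proof uses two functionals of a bounded set $U\subset\mathbb R^n$,

$$
R(U)=E\sup_{y\in U}e^{\langle y,\eta\rangle-|y|^2/2},\qquad W(U)=E\sup_{y\in U}e^{\langle y,g\rangle-|y|^2/2}.
$$

Up to scaling, $W$ is the Wills functional (Vitale, 1996). It equals the integral of the maximized likelihood in the model $N(y,I)$, $y\in U$, a point of view developed by Mourtada (2023). We compare $R$ with $W$ by simulating signs from Gaussian observations, as in Blackwell's (1953) comparison of experiments.

**Lemma 1** *For every bounded $U\subset\mathbb R^n$, $R(U)\le W(\sqrt2\,U)$.*

Markov's inequality now gives the explicit bounds

$$
P(S_T\ge c)\le e^{-c^2/2}R(cT)\le e^{-c^2/2}W(\sqrt2\,cT),\qquad c>0. \tag{3}
$$

They miss a factor of order $1/c$, as Hoeffding's inequality does for one sum (Talagrand, 1995). The next lemma restores this factor for every index set.

**Lemma 2** *For $T\subset S^{n-1}$, $c\ge2$ and $t=c+\sqrt{2\log c}$,*

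$$
P(S_T\ge c)\le(1+C\delta_c)\,\bar\Phi(c)\,\big\{R(tT)+C\delta_c\,W(\tfrac32tT)\big\}.
$$

Its proof starts from the convexity of $S_T$ along the edges of the discrete cube. Chernozhukov et al. (2026, Lemma C.1) use this convexity to bound the probability of a short interval. We combine it with exponential tilting and integrate over the tilt, which gives a bound with small relative error.

## 4 The volume of tube formula under symmetry

### 4.1 Curves

**Theorem 2** *Let $T$ be a continuous curve of length $\kappa<\infty$ in $S^{n-1}$. Then*

$$
P(S_T\ge c)\le(1+c\kappa/2)\,e^{-c^2/2},\qquad c>0, \tag{4}
$$

$$
P(S_T\ge c)\le(1+C\delta_c)\Big\{\bar\Phi(c)+\frac\kappa2\,\phi(c)\Big\},\qquad c\ge2. \tag{5}
$$

*Inequality (5) becomes false if $\kappa/2$ is replaced by $A\kappa$ with $A<1/2$, even with any other universal remainder that tends to zero.*

Thus (1) does not hold for random signs, not even asymptotically. It holds up to the factor $1+C\delta_c$ once $\kappa$ is multiplied by $\sqrt{\pi/2}\approx1.25$. At a fixed level this raises a large critical value by about $0.23/c$.

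### 4.2 Manifolds

The extremal curves in Theorem 2 have length of order $1/c$. For sets that are smooth on that scale, the Gaussian constant itself is valid.

Let $\mathcal M$ be a smooth $d$-dimensional manifold, immersed in $S^{n-1}$ and complete in the induced metric. Suppose that its second fundamental form in $\mathbb R^n$ has operator norm at most $\Gamma$, so that necessarily $\Gamma\ge1$. For $T\subset\mathcal M$, let $T^r$ be the set of points of $\mathcal M$ at intrinsic distance less than $r$ from $T$.

**Theorem 3** *For every $d\ge1$ and $\zeta>0$ there are $\rho$ and $c_0$, depending only on $d$ and $\zeta$, such that for all $n$, all such $\mathcal M$, all $T\subset\mathcal M$ and all $c\ge c_0\Gamma$,*

$$
P(S_T\ge c)\le(1+\zeta)\,\frac{\operatorname{vol}(T^{\rho/c})}{(2\pi)^{(d+1)/2}}\;c^{d-1}e^{-c^2/2}. \tag{6}
$$

For $T=\mathcal M$ the right-hand side is $1+\zeta$ times the leading term of the Gaussian tube formula. For an arc of length $\kappa$, the volume is at most $\kappa+2\rho/c$. No Lindeberg condition is imposed, and $n$ need not be large.

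## 5 Simultaneous confidence bands for penalized spline estimators

Fix $\alpha\in(0,1)$. Guided by (4), let $c(\kappa)$ be the smallest $c\ge2$ with $(2+c\kappa)e^{-c^2/2}\le\alpha$. It is nondecreasing in $\kappa$.

We show in the appendix that the unobserved curve of Section 2.2 has length at most $\pi(K+p)$, whatever the errors and the design. Put $c_K=c\{\pi(K+p)\}$ and $r=\max_i\|l(x_i)\|_*$, and suppose that $c_Kr<1$. With the residuals $\hat\varepsilon_i=Y_i-\hat f(x_i)$, define

$$
\Delta=\frac{\max_i\{b(x_i)+c_K\|l(x_i)\|_{\hat\varepsilon}\}}{1-c_Kr},
$$

$$
\hat\kappa=\min\Big\{\pi(K+p),\ \int_0^1\inf_{\mu\in\mathbb R}\frac{\|l'(x)-\mu l(x)\|_{\hat\varepsilon}+\Delta\|l'(x)-\mu l(x)\|_*}{\|l(x)\|_{\hat\varepsilon}-\Delta\|l(x)\|_*}\,dx\Big\}.
$$

The integral is taken to be infinite unless its denominator is positive on all of $[0,1]$. The band is

$$
\hat f(x)\pm\Big[b(x)+c(\hat\kappa)\big\{\|l(x)\|_{\hat\varepsilon}+\Delta\|l(x)\|_*\big\}\Big]. \tag{7}
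$$

For $\Delta=0$ this would be the sandwich band with an estimated tube length and an allowance for bias. The terms in $\Delta$ pay for the use of residuals in place of errors.

**Theorem 4** *Assume (A1)–(A3) of the appendix: block symmetry, a known bias bound, and a fixed $\lambda$ with $c_Kr<1$. Then, for every $n$, the band (7) contains $f$ on all of $[0,1]$ with probability at least $1-\alpha$.*

*Further, let $\tilde c\ge2$ satisfy $2\bar\Phi(\tilde c)+\pi(K+p)\phi(\tilde c)\le\alpha$ and $\tilde cr<1$. If $\tilde c$ replaces both $c_K$ and $c(\hat\kappa)$, the coverage is at least $1-\alpha(1+C\delta_{\tilde c})$.*

If $\lambda$ is chosen from a finite grid $\Lambda$, by restricted likelihood or in any other way, it suffices to use $\alpha/|\Lambda|$ in place of $\alpha$ and to require the assumptions at each grid point. The next theorem bounds the width.

**Theorem 5** *Assume (A1) and (A2) with blocks of size one and $E\varepsilon_i^2\le\sigma^2$. Let $\lambda$ be nonrandom, $K\le n$, $\sup_xb(x)\to0$ and $\sqrt{n\log n}\,\sup_{i,x}|l_i(x)|\to0$. Then $c_Kr<1$ for large $n$, and the expected half-width of (7) is at most*

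$$
b(x)+c_K\Big[\sqrt{\operatorname{var}\hat f(x)}+o(1)\,|l(x)|\Big],
$$

*uniformly in $x$. Moreover, $c_K^2=2\log K+O(\log\log K)$ as $K\to\infty$.*

The critical value thus has the order $\sqrt{\log K}$ of the bound that Krivobokova et al. (2010, Theorem 2) gave for Gaussian errors.

## 6 Examples

The first example shows that a pointwise central limit theorem does not justify the Gaussian band $\hat f(x)\pm c\sigma|l(x)|$. Let $f=0$ and $K\le n$, and suppose that $\min_i|l(x_i)|$ is at least of order $n^{-q/(2q+1)}$. Let the errors be independent Student variables with $\gamma$ degrees of freedom, $2<\gamma<2+1/q$. Then $\hat f(x)$ is asymptotically normal whenever $\max_i|l_i(x)|/|l(x)|\to0$.

Let $i$ index the largest absolute error, which is of order $n^{1/\gamma}$. The smoother matrix is symmetric with eigenvalues in $[0,1]$, so $l_i(x_i)\ge|l(x_i)|^2$. By symmetry of the other errors, $|\hat f(x_i)|/|l(x_i)|\ge|l(x_i)||\varepsilon_i|$ with probability at least $1/2$. The right-hand side grows as a power of $n$, whereas the critical value from (1) is $O(\sqrt{\log n})$. Hence the coverage is asymptotically at most $1/2$, at every nominal level. Theorem 4 applies to these errors.

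The second example gives numerical values. For $\kappa=30$ and a two-sided level of $0.05$, the Gaussian formula (1) gives $c=3.25$. The main term of (5) gives $3.32$. The fully explicit bound (4) gives $3.95$.

## 7 Discussion

In the far tail, symmetry is enough for the tube formula. The Gaussian factor $\bar\Phi(c)$ is retained for every index set, and only the multiplicity changes. For curves the multiplicity grows asymptotically by at most $\sqrt{\pi/2}$, and for manifolds of small curvature its leading term does not grow.

Several limitations remain. We have not computed the constant $C$, so the finite-sample band (7) is based on (4) rather than (5). The level $2c$ in Theorem 1 is not optimized. The example in the proof of Theorem 2, together with (1), shows that the factor $2$ cannot be lowered below $\sqrt{\pi/2}$, and the best value is open. Our bands bound the bias instead of estimating it. Finally, some restriction beyond a zero mean is unavoidable (Bahadur and Savage, 1956), and the results do not cover skewed errors.

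## Appendix. Technical details

### A.1 Proofs

Theorems 1–3 need no assumptions beyond those in their statements. For the bands we use the following.

(A1) The law of $\varepsilon$ is invariant under a change of sign of any of the known blocks $I_1,\dots,I_J$.

(A2) A known nonrandom function $b$ satisfies $|\sum_il_i(x)f(x_i)-f(x)|\le b(x)$ on $[0,1]$.

(A3) The knots and $\lambda\ge0$ are nonrandom, $\boldsymbol P^t\boldsymbol P+\lambda\boldsymbol D$ is invertible, and $c_Kr<1$.

Throughout, $M_y=\exp(\langle y,\eta\rangle-|y|^2/2)$ and $e_u(s)=\exp(us-u^2/2)$. For $T\subset S^{n-1}$ and $u>0$ we have $R(uT)=Ee_u(S_T)$.

The following comparison is due to Mourtada (2023). We include its short proof.

**Lemma 3** *If $U'$ is the image of a bounded set $U$ under a 1-Lipschitz map, then $W(U')\le W(U)$. In particular, $W(tU)$ is nondecreasing in $t>0$.*

**Proof of Lemma 3**

By monotone convergence we may take $U$ finite. Let $\Sigma_0$ and $\Sigma_1$ be the Gram matrices of the image points and of the original points. Put $\dot\Sigma=\Sigma_1-\Sigma_0$, and let $X^s$ be Gaussian with covariance $\Sigma_s=\Sigma_0+s\dot\Sigma$ and means $-(\Sigma_s)_{jj}/2$.

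For $\beta>1$, the function $H(x)=(\sum_je^{\beta x_j})^{1/\beta}$ has partial derivatives with $\sum_kH_{jk}=H_j$ and $H_{jk}\le0$ for $j\ne k$. Gaussian integration by parts gives

$$
\frac d{ds}EH(X^s)=\frac12\sum_{j,k}(\dot\Sigma_{jk}-\dot\Sigma_{jj})EH_{jk}=-\frac14\sum_{j\ne k}(\dot\Sigma_{jj}+\dot\Sigma_{kk}-2\dot\Sigma_{jk})EH_{jk}\ge0,
$$

since distances in $U$ are at least those in $U'$. Now let $\beta\to\infty$. ∎

**Proof of Lemma 1**

Put $\omega(z)=\min(z^4,z^2)$. We prove the stronger statement that, for a universal $\gamma>0$,

$$
E\sup_{z\in U}M_z\exp\Big\{\gamma\sum_i\omega(z_i)\Big\}\le W(\sqrt2\,U). \tag{8}
$$

For real $z$ let $m(z)=\int_0^ze^{-s^2}ds$ and $h(z)=1+m(z)-e^{z-z^2/2}$. Then $h(0)=0$ and

$$
h'(z)=e^{-z^2}\big\{1-(1-z)e^{z+z^2/2}\big\}=e^{-z^2}\int_0^zs^2e^{s+s^2/2}\,ds .
$$

So $h(z)>0$ for $z\ne0$, and $h(z)\sim z^4/12$ at zero. Also $|m|\le\sqrt\pi/2<1$. Hence $\log\{1+m(z)\}-z+z^2/2$ is continuous and positive for $z\neq0$. It behaves like $z^4/12$ at zero and like $z^2/2$ at infinity, and is therefore at least $\gamma\omega(z)$ for some $\gamma>0$. As $m$ is odd,

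$$
\exp\{ez-z^2/2+\gamma\omega(z)\}\le1+e\,m(z),\qquad e=\pm1,\ z\in\mathbb R. \tag{9}
$$

Define a Markov kernel from $\mathbb R^n$ to $\{\pm1\}^n$ by

$$
Q(e\mid x)=\prod_i\tfrac12\Big(1+\tfrac{\sqrt\pi}2\,e_i\operatorname{sign}x_i\Big).
$$

If $X\sim N(\sqrt2z,1)$, then $E\operatorname{sign}X=2m(z)/\sqrt\pi$. With $\phi_n$ the standard normal density on $\mathbb R^n$, it follows that

$$
\int Q(e\mid x)\,\phi_n(x-\sqrt2z)\,dx=2^{-n}\prod_i\{1+e_im(z_i)\}.
$$

By (9), the left-hand side of (8) is at most

$$
\sum_e\sup_{z\in U}\int Q(e\mid x)\,\phi_n(x-\sqrt2z)\,dx\le\int\sup_{z\in U}\phi_n(x-\sqrt2z)\,dx=W(\sqrt2\,U).\qquad∎
$$

To prove Lemma 2 we need to control the functional

$$
V(y,\eta)=\sum_i\Big[y_i^2-1\{\eta_iy_i<0\}\,|y_i|\,(e^{2|y_i|}-1)\Big].
$$

**Lemma 4** *There is a universal $\theta>0$ such that $E\sup_{y\in U}M_y\,e^{\theta V(y,\eta)}\le W(\frac32U)$ for all bounded $U$.*

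**Proof of Lemma 4**

We work with one coordinate $y\in\mathbb R$, $e=\pm1$, and write $V_1(y,e)$ for the summand of $V$. Let $\varrho(y)=(y^2+|y|^3)\operatorname{sign}y$ for $|y|\le1$ and $\varrho(y)=2\operatorname{sign}y$ otherwise. This function is 5-Lipschitz, and $\varrho^2\le4\omega$. We claim that

$$
V_1(y,e)\le\varrho(y)(e-y)+5\omega(y).
$$

For $|y|\le1$, the inequality $e^{2a}-1\ge2a+2a^2$ for $a\ge0$ gives $V_1\le e\varrho(y)-|y|^3=\varrho(y)(e-y)+y^4$. For $|y|>1$ we have $V_1\le y^2$ and $\varrho(y)(e-y)\ge-4y^2$. This proves the claim.

Let $0<\theta\le1$ and $z=y+\theta\varrho(y)$, so that $|z|\ge|y|$. Then

$$
ey-\frac{y^2}2+\theta V_1(y,e)\le ez-\frac{z^2}2+\frac{\theta^2\varrho(y)^2}2+5\theta\omega(y)\le ez-\frac{z^2}2+7\theta\omega(z).
$$

Choose $\theta$ with $7\theta\le\gamma$ and $\sqrt2(1+5\theta)\le3/2$. Applied to all coordinates, $y\mapsto z$ is $(1+5\theta)$-Lipschitz. The assertion follows from (8) for the image of $U$ and from Lemma 3. ∎

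**Proof of Lemma 2**

We may assume that $T$ is closed. Write $S=S_T$, and for each $\eta$ fix a maximizer $v=v(\eta)\in T$, so that $S=\sum_i\eta_iv_i$. We first show that, for every nonnegative nondecreasing $\psi$,

$$
E\{S\psi(S)\}\ge E\sum_i1\{\eta_iv_i<0\}\,|v_i|\,\big\{\psi(S+2|v_i|)-\psi(S)\big\}. \tag{10}
$$

Fix $i$ and two vertices of the cube that differ only in that $\eta_i=+1$ or $\eta_i=-1$. Let $S^\pm$ and $v^\pm$ be the values of $S$ and $v_i$ at these vertices. Each maximizer is a competitor at the other vertex, so

$$
2v^-\le S^+-S^-\le2v^+ .
$$

Up to the weight $2^{-n}$, the pair contributes $v^+\psi(S^+)-v^-\psi(S^-)$ to the $i$th term on the left of (10). There are three cases.

- If $v^->0$, then $v^+\ge v^->0$ and $S^+\ge S^-+2v^-$. The contribution is at least $v^-\{\psi(S^-+2v^-)-\psi(S^-)\}$, which is what the pair contributes on the right.
- The case $v^+<0$ is symmetric.
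- If $v^-\le0\le v^+$, the contribution is nonnegative on the left and zero on the right.

This proves (10).

For $u>0$ apply (10) with $\psi(s)=\{e_u(s)-e_u(c)\}_+$. On $\{S\ge c\}$ the increment of $\psi$ equals $e_u(S)(e^{2u|v_i|}-1)$, and elsewhere it is nonnegative. Since $|v|=1$,

$$
\sum_i1\{\eta_iv_i<0\}\,|v_i|\,(e^{2u|v_i|}-1)=u-V(uv,\eta)/u .
$$

Rearranging (10) and using $E[S1\{S\ge c\}]\ge cP(S\ge c)$, we obtain

$$
c\,e_u(c)\,P(S\ge c)\le E\big[1\{S\ge c\}\,(S-u)\,e_u(S)\big]+\frac1uE\big[1\{S\ge c\}\,e_u(S)\,V(uv,\eta)\big]. \tag{11}
$$

Let $k=\sqrt{2\log c}$, so that $k\le0.61c$ and $t=c+k$. We integrate (11) over $u\in[c-k,t]$.

On the left, $e_u(c)=\phi(u-c)/\phi(c)$ and $2\bar\Phi(k)\le1/c$. So the integral of $e_u(c)$ is at least $(1-1/c)/\phi(c)$.

In the first term on the right, $(S-u)e_u(S)=\partial e_u(S)/\partial u$. Its integral is $e_t(S)-e_{c-k}(S)\le e_t(S)$, so this term contributes at most $R(tT)$.

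In the second term, $e_u(S)=M_{uv}$ and $V\le e^{\theta V}/\theta$. By Lemmas 3 and 4, this term is at most $W(\frac32tT)/\{\theta(c-k)\}$ for each $u$.

Altogether,

$$
P(S\ge c)\le\frac{\phi(c)}{c\,(1-1/c)}\Big\{R(tT)+\frac{2k}{\theta(c-k)}\,W(\tfrac32tT)\Big\}.
$$

It remains to use $\phi(c)/c\le(1+c^{-2})\bar\Phi(c)$. ∎

**Proof of Theorem 1**

As $N_T\ge1$, bounded values of $c$ are covered by enlarging $C$. So let $c$ be large and put $\tau=1.6c\ge\frac32t$. Lemmas 1–3 give

$$
P(S_T\ge c)\le(1+C\delta_c)\,\bar\Phi(c)\,W(\tau T). \tag{12}
$$

We may assume that $N_T(2c)\bar\Phi(c)<1$, since otherwise (2) is trivial. Write $F(s)=N_T(s)\bar\Phi(s)$ for the Gaussian tail.

The function $N_T$ is nondecreasing, by an argument found in Chernozhukov et al. (2015). For distinct points $v_1,\dots,v_m$ with inner products $r_{jk}$, the Gaussian maximum has density $\phi(s)G(s)$, where

$$
G(s)=\sum_jP\big\{\langle v_k-r_{jk}v_j,g\rangle<(1-r_{jk})s\ \text{ for all }k\ne j\big\}.
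$$

This function is nondecreasing, and hence so is $E\{G(Z)\mid Z>s\}$ for $Z\sim N(0,1)$. For general $T$, the function $N_T$ is the supremum of these functions over finite subsets.

Define $z$ by $\bar\Phi(z)=F(2c)$. Then $\bar\Phi(z)<\bar\Phi(2c)/\bar\Phi(c)\le e^{-3c^2/2}$, so $z\ge1.7c$ for large $c$. The Gaussian supremum is a 1-Lipschitz function of $g$. The isoperimetric inequality (Borell, 1975) therefore gives

$$
F(2c+x)\le\bar\Phi(z+x)\le F(2c)\,e^{-zx},\qquad x\ge0 .
$$

Now $W(\tau T)=\int_{\mathbb R}\tau e_\tau(s)F(s)\,ds$ and $\int_{\mathbb R}\tau e_\tau(s)\bar\Phi(s)\,ds=1$. We split the first integral at $2c$, and use the monotonicity of $N_T$ below this point and the last display above it. This yields

$$
W(\tau T)\le N_T(2c)\Big\{1+\frac{\tau}{z-\tau}\,\bar\Phi(2c)\,e_\tau(2c)\Big\}\le N_T(2c)\big(1+16\,e^{-0.08c^2}\big).
$$

Inserting this in (12) proves the theorem. ∎

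**Proof of Theorem 2**

Let $U$ be a curve $y(x)$, $0\le x\le\ell$, parametrized by arc length. Following the device of Davies (1977), we bound the supremum of $M(x)=M_{y(x)}$ by its total variation:

$$
\sup_xM(x)\le\frac{M(0)+M(\ell)}2+\frac12\int_0^\ell|M'(x)|\,dx,\qquad M'=M\,\langle y',\eta-y\rangle .
$$

We have $EM=e^{-G}$, where now $G=\sum_i(y_i^2/2-\log\cosh y_i)\ge0$. Under the law with density $e^GM$, the $\eta_i$ are independent, with means $\tanh y_i$ and variances at most one. Moreover,

$$
(a-\tanh a)^2\le a^2-2\log\cosh a .
$$

Indeed, both sides are even and vanish at zero, and for $a>0$ their derivatives have ratio $\tanh^2a$. By the Cauchy–Schwarz inequality,

$$
E|M'|\le e^{-G}\Big\{1+\sum_i(y_i-\tanh y_i)^2\Big\}^{1/2}\le e^{-G}\sqrt{1+2G}\le1 .
$$

Thus $R(U)\le1+\ell/2$. With $g$ in place of $\eta$ we have $E|M'|=\sqrt{2/\pi}$, so that $W(U)\le1+\ell/\sqrt{2\pi}$.

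The first bound and (3) give (4). Both bounds and Lemma 2 give $P(S_T\ge c)\le(1+C\delta_c)\bar\Phi(c)(1+c\kappa/2)$. This implies (5), because $c\bar\Phi(c)\le\phi(c)$.

For sharpness, fix $s>0$ and consider

$$
v(x)=\Big(\sin x,\frac{\cos x}{\sqrt{n-1}},\dots,\frac{\cos x}{\sqrt{n-1}}\Big),\qquad|x|\le s/c,
$$

which has length $\kappa=2s/c$. Evaluate the process at $x=\eta_1s/c$. The central limit theorem gives

$$
\liminf_{n\to\infty}P(S_T\ge c)\ge\bar\Phi\Big\{\frac{c-\sin(s/c)}{\cos(s/c)}\Big\}\sim e^{s-s^2/2}\,\bar\Phi(c),\qquad c\to\infty .
$$

On the other hand, $\bar\Phi(c)+A\kappa\phi(c)\sim(1+2As)\bar\Phi(c)$. If $A<1/2$, then $e^{s-s^2/2}>1+2As$ for small $s$. ∎

**Proof of Theorem 3**

We work on $t\mathcal M$, whose second fundamental form is bounded by $\beta=\Gamma/t\le1/c_0$. Let $B(y,\rho)$ denote its open intrinsic balls, and let $B_\rho^d$ be a Euclidean ball of volume $\omega_d\rho^d$. We keep $\rho$ fixed and assume $\beta\rho\le1/8$.

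*Local geometry.* Fix $y_0\in t\mathcal M$. For $y\in B(y_0,\rho)$ write $y=y_0+z+h$, with $z$ tangent and $h$ normal at $y_0$. Parallel transport changes a unit vector at rate at most $\beta$ in $\mathbb R^n$. So a unit tangent vector at distance $a$ from $y_0$ is within $\beta a$ of one at $y_0$.

Two points of the ball are joined by a geodesic of length $\ell\le2\rho$ that stays within $2\rho$ of $y_0$. Their chord has length at least $\ell(1-2\beta\rho)$, and its normal component is at most $2\beta\rho\ell$. Its tangent component is therefore at least $\ell/2$. With $\nu=1/(4\beta\rho)\ge1$, it follows that $\nu h$ is a 1-Lipschitz function of $z$. In particular $|\nu h|\le|z|\le\rho$.

By completeness, every tangent segment from $0$ of length less than $\rho(1-\beta\rho)$ lifts to a path in $B(y_0,\rho)$. Since the projection does not increase volume,

$$
\operatorname{vol}B(y_0,\rho)\ge\omega_d\rho^d(1-\beta\rho)^d . \tag{13}
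$$

*A flat ball.* Let $U_0$ be the ball of radius $\rho$ around $y_0$ in the affine tangent space. We compare the supremum with an integral, in the spirit of Siegmund and Yakir (2000). For $y\in U_0$, integration over tangent vectors $z$ and the symmetry $z\mapsto-z$ give

$$
\int_{|z|\le\sqrt\rho}M_{y+z}\,dz=M_y\int_{|z|\le\sqrt\rho}\cosh\langle z,\eta-y\rangle\,e^{-|z|^2/2}\,dz\ge M_y\,(2\pi)^{d/2}P(\chi_d^2\le\rho).
$$

All points $y+z$ lie in the concentric ball of radius $\rho+\sqrt\rho$, and $EM_{y+z}\le1$. Hence

$$
R(U_0)\le\frac{\omega_d(\rho+\sqrt\rho)^d}{(2\pi)^{d/2}P(\chi_d^2\le\rho)} . \tag{14}
$$

*A curved ball.* For $y\in B(y_0,\rho)$ put $X=\langle h,\eta-y_0\rangle$. Since $h\perp z$,

$$
M_y\le M_{y_0+z}\,e^X,\qquad M_{y_0+z}\,e^{\nu X}=M_{y_0+z+\nu h}\,e^{|\nu h|^2/2}.
$$

The points $y_0+z+\nu h$ form a $\sqrt2$-Lipschitz image of a subset of $B^d_\rho$. Use $e^X\le e^\xi\{1+e^{\nu(X-\xi)}\}$ with $\xi=\nu^{-1/2}$. Lemmas 1 and 3 give

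$$
R\{B(y_0,\rho)\}\le e^{1/\sqrt\nu}\Big\{R(U_0)+e^{\rho^2/2-\sqrt\nu}\,W(2B_\rho^d)\Big\}. \tag{15}
$$

Lemma 3 also gives $W\{B(y_0,\rho)\}\le W(\sqrt2B_\rho^d)$.

*Averaging.* For $y\in tT$, every $y_0\in B(y,\rho)$ belongs to $(tT)^\rho$ and satisfies $y\in B(y_0,\rho)$. Hence

$$
M_y\operatorname{vol}B(y,\rho)\le\int_{(tT)^\rho}\ \sup_{y'\in B(y_0,\rho)}M_{y'}\;d\!\operatorname{vol}(y_0).
$$

Also $\operatorname{vol}\{(tT)^\rho\}\le t^d\operatorname{vol}(T^{\rho/c})$. Combine this with (13)–(15), choosing first $\rho$ and then $c_0$ large. For any given $\zeta'>0$ we obtain

$$
R(tT)\le(1+\zeta')\,(2\pi)^{-d/2}\,t^d\operatorname{vol}(T^{\rho/c}).
$$

The same averaging on $\frac32t\mathcal M$, with $g$ in place of $\eta$, bounds $W(\frac32tT)$ by $t^d\operatorname{vol}(T^{\rho/c})$ times a constant depending on $d$ and $\rho$. Insert both bounds in Lemma 2. Since $c\ge c_0$, $\delta_c\to0$, $t/c\to1$ and $\bar\Phi(c)\le\phi(c)/c$, inequality (6) follows for small $\zeta'$ and large $c_0$. ∎

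**Proof of Theorem 4**

The coordinates of $w(x)$ in Section 2.2 are splines of degree $p$ with $K$ interior knots. Suppose first that $w$ has no zero, and let $\kappa_\varepsilon$ be the length of $v=w/|w|$.

We bound $\kappa_\varepsilon$ by Crofton's argument, see Edelman and Kostlan (1995). The angle between $v(x)$ and $v(x')$ is $\pi$ times the probability that $\langle w(x),g\rangle$ and $\langle w(x'),g\rangle$ have opposite signs. The spline $\langle w(\cdot),g\rangle$ has $K+p+1$ B-spline coefficients, and hence at most $K+p$ sign changes (de Boor, 2001). Summing over a partition of $[0,1]$ gives $\kappa_\varepsilon\le\pi(K+p)$.

If $w$ has a zero, define $\kappa_\varepsilon=\pi(K+p)$. The curve $(w,\delta)$ with a constant extra coordinate $\delta>0$ has no zero, and the same length bound applies to it. If $|\langle w(x),\eta\rangle|>c|w(x)|$ at some $x$, the corresponding inequality for the extended curve holds for all small $\delta$. By Fatou's lemma, the bounds of Theorem 2 for this strict event hold in the present case as well.

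The quantities $\kappa_\varepsilon$ and $\|l(x)\|_\varepsilon$ are invariant under sign changes of blocks. By (A1) and (4), applied conditionally to $v$ and $-v$, the event

$$
\mathcal E=\big\{|l(x)^t\varepsilon|\le c(\kappa_\varepsilon)\,\|l(x)\|_\varepsilon\ \text{ for all }x\big\}
$$

has probability at least $1-\alpha$.

Put $\Delta_0=\max_i|\hat f(x_i)-f(x_i)|=\max_i|\hat\varepsilon_i-\varepsilon_i|$. The triangle inequality gives

$$
\big|\,\|a\|_\varepsilon-\|a\|_{\hat\varepsilon}\big|\le\Delta_0\|a\|_*,\qquad a\in\mathbb R^n. \tag{16}
$$

On $\mathcal E$, assumption (A2) and $c(\kappa_\varepsilon)\le c_K$ imply

$$
\Delta_0\le\max_i\{b(x_i)+c_K\|l(x_i)\|_{\hat\varepsilon}\}+c_Kr\Delta_0 .
$$

By (A3) this means $\Delta_0\le\Delta$. Where $w\ne0$, the speed of $v$ equals $\inf_\mu\|l'-\mu l\|_\varepsilon/\|l\|_\varepsilon$. So (16) gives $\kappa_\varepsilon\le\hat\kappa$ on $\mathcal E$. This includes the case that $w$ has a zero, for then the denominator in $\hat\kappa$ is not positive there. A last application of (16) and (A2) shows that the band (7) contains $f$ on $\mathcal E$.

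The second assertion follows in the same way, with $\tilde c$ in the definition of $\mathcal E$ and (5) in place of (4). ∎

**Proof of Theorem 5**

The order of $c_K$ follows from its definition, and $K\le n$ gives $c_K=O(\sqrt{\log n})$. Put $a_n=\sqrt n\,\sup_{i,x}|l_i(x)|$. Then $r\le a_n$, so $c_Kr\to0$. Also $E\sup_x\|l(x)\|_\varepsilon\le\sigma a_n$.

Condition on the absolute errors and use the maximal inequality for $2n$ sub-Gaussian variables. This gives

$$
E\Delta_0\le\sup_xb(x)+\sqrt{2\log(2n)}\;\sigma a_n\to0 .
$$

By (16),

$$
E\Delta\le\frac{\sup_xb(x)+c_K\sigma a_n+c_Kr\,E\Delta_0}{1-c_Kr}\to0 .
$$

The half-width of (7) is at most $b(x)+c_K\{\|l(x)\|_\varepsilon+(\Delta_0+\Delta)|l(x)|\}$. Under (A1) the errors are uncorrelated, so $E\|l(x)\|_\varepsilon\le\{\operatorname{var}\hat f(x)\}^{1/2}$. Taking expectations completes the proof. ∎
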